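# How Large a Minibatch Does It Take to Break Automatic Differentiation?

Claude

*Autonomous unpublished manuscript*

## Abstract

At a non-differentiable point of an activation function, automatic differentiation (AD) uses a proxy derivative. Park et al. (2024) showed that a proxy can yield Clarke subderivatives for all networks with biases at minibatch size one, and yet fail at size two. We ask how long such a failure can stay hidden, and which proxies never fail.

For every tame activation function, with any number of inputs and outputs, we prove that a proxy is correct at all minibatch sizes if and only if, on each finite set of inputs, it is a limit of expected Jacobians under a common vanishing random perturbation. We then study the minibatch size needed to expose every other proxy. It is at most two for piecewise-analytic scalar activations. It is exactly $2^{m-2}$ for a maxout of $m\ge3$ inputs, whose always-correct proxies are precisely the random rankings. It is infinite for a semialgebraic activation on $\mathbb R^2$ with a single non-differentiable point: for every $B$, some proxy is correct for all networks of any depth up to size $B$, and incorrect at a larger size.

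## 1 Introduction

AD applies the chain rule to a program, and needs a convention wherever a primitive has no derivative. The result is an element of a conservative field (Bolte and Pauwels, 2021), but it can lie outside the Clarke subdifferential. Membership can be restored by changing the algorithm so that it propagates directional information (Nesterov, 2005; Kakade and Lee, 2018).

For networks with bias parameters, the unmodified algorithm is often enough. Lee et al. (2023) proved this for one-sided proxies and a single input. Park et al. (2024) allowed all Clarke proxies at minibatch size one, and gave a counterexample at size two. They also proved correctness at all sizes when each scalar activation mixes its left and right derivatives in the same proportion at every kink. Related guarantees are due to Baumgärtner and Bethke (2024) for abs-smooth programs, and to Dereich et al. (2025) for fully-connected networks with one-sided proxies.

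These guarantees are sufficient conditions, and they concern scalar nonlinearities. Many nonlinearities act on several numbers at once: maxout, sorting, norms, and projections are examples. For these, Park et al. (2024) give a test for maxpools at a given parameter value, but we know of no description of the proxies that are always correct. The step from size one to size two also raises a question that appears not to have been asked: *does anything new go wrong at size three, or later?*

Table 1: Always-correct proxies for networks with biases. The critical size is the smallest minibatch size that exposes every other proxy.

| Activation | Always-correct proxies | Critical size | Reference |
|---|---|---|---|
| Any tame map | Dithered Jacobians | Varies | Theorem 1 |
| Scalar, at least two kinks | One common left/right mixture | $2$ | Park et al. (2024), Lemma 5 |
| Maxout of $m\ge3$ inputs | Random rankings | $2^{m-2}$ | Theorem 6 |
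| Gradient of Peano's function | Selections of the Clarke Jacobian | $\infty$ | Theorem 7 |

**Contributions.** Our first results concern all minibatch sizes at once.

- Theorem 1 characterizes the always-correct proxies of every tame activation. Its main part is necessity: every other proxy fails on a network with a single unit.
- Theorem 2 gives a sufficient condition at each fixed size, and Corollary 3 gives every tame activation an always-correct proxy.

We next show that correctness keeps changing beyond size two.

- Theorem 6 finds the critical size of maxout, which is exponential in the number of inputs.
- Theorem 7 shows that no finite size suffices in general, even for one fixed activation.

**Organization.** Section 2 fixes the setting, Section 3 states the results, and Section 4 gives examples. Section 5 concludes. The appendices contain the proofs.

## 2 Problem setup and notations

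### 2.1 Notations

Let $[n]=\{1,\dots,n\}$ and $\langle M,N\rangle=\operatorname{tr}(M^\top N)$, and let $\|\cdot\|$ be the Euclidean or Frobenius norm. A point is *regular* for a map if the map is $C^1$ near it.

For a locally Lipschitz scalar function $\Psi$, the Clarke subdifferential $\partial^{\mathsf C}\Psi(w)$ is the convex hull of all limits of $\nabla\Psi(w_k)$ with $w_k\to w$. It is unchanged if the $w_k$ must avoid a given null set (Clarke, 1990, Theorem 2.5.1). The Clarke Jacobian $\partial^{\mathsf C}\sigma(y)$ of a vector-valued map is defined in the same way and has the same property (Fabian and Preiss, 1987).

**Definition 1.** A map $\sigma:\mathbb R^m\to\mathbb R^n$ is *tame* if it is locally Lipschitz and its restrictions to balls are definable in an o-minimal expansion of the real field.

Locally Lipschitz semialgebraic maps are tame, as are the piecewise-analytic activations of Park et al. (2024). We use two standard facts (van den Dries, 1998).

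- **(T1)** Almost every point is regular for $\sigma$. On each ball, the regular set and $D\sigma$ are definable.
- **(T2)** For a definable family of functions of one variable, there is an $N$ such that each member is monotone on every interval left after removing at most $N$ points. In particular, a uniformly bounded definable family has uniformly bounded total variation.

### 2.2 Neural networks

A network is a sequence of *units* $l\in[L]$. Unit $l$ has a tame activation $\sigma_l:\mathbb R^{m_l}\to\mathbb R^{n_l}$, which is evaluated at *sites* $p\in[B_l]$:
$$z_{l,p}=\sigma_l(y_{l,p}),\qquad \Psi(w)=\ell(z_{1:L},\theta).$$
We consider two forms for the pre-activations.

**Condition $\mathcal T$.** $\;y_{l,p}=f_{l,p}(z_{1:l-1},\theta)+b_l$.

**Condition $\mathcal A$.** $\;y_{l,p}=A_lf_{l,p}(z_{1:l-1},\theta)+b_l$.

Here $f_{l,p}$ and $\ell$ are arbitrary $C^1$ maps, which absorb the data and all smooth layers. The parameter $w$ consists of $\theta$, the biases $b_l\in\mathbb R^{m_l}$, and, under Condition $\mathcal A$, the matrices $A_l$. We speak of $\mathcal T$-networks and $\mathcal A$-networks.

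The *size* of the network is $\max_lB_l$. For a fully-connected neuron, $B_l$ is the minibatch size. For a convolutional channel, it is the minibatch size times the number of positions. Our counterexamples use one site per example. With $m_l=n_l=1$, Condition $\mathcal T$ includes the networks of Park et al. (2024) that have distinct or shared biases and only trivial maxpools.

We also write $\mathcal T$ for the space of constant maps $\xi(y)=q$ on $\mathbb R^m$, and $\mathcal A$ for the space of affine maps $\xi(y)=Py+q$. Throughout, $\mathcal V\in\{\mathcal T,\mathcal A\}$. A $\mathcal V$-network can *move* unit $l$ by any $\xi\in\mathcal V$: replace $b_l$ by $b_l+q$, or replace $(A_l,b_l)$ by $((I+P)A_l,(I+P)b_l+q)$. This turns every $y_{l,p}$ into $y_{l,p}+\xi(y_{l,p})$ and leaves earlier units unchanged.

### 2.3 Automatic differentiation

A *proxy* for $\sigma$ is any function $J:\mathbb R^m\to\mathbb R^{n\times m}$. AD computes $D^{\mathsf{AD}}\Psi(w)$ by the chain rule in exact arithmetic, with $J_l$ in place of $D\sigma_l$. AD is *correct* for a network if $D^{\mathsf{AD}}\Psi(w)\in\partial^{\mathsf C}\Psi(w)$ for all $w$.

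Given $\mathcal V$, a proxy $J$ is *correct at size $B$* if AD is correct for every $\mathcal V$-network of size at most $B$ whose units use $(\sigma,J)$. It is *always correct* if this holds for every $B$.

## 3 Main results

### 3.1 Proxies that are correct at every minibatch size

Call $\xi\in\mathcal V$ *regular for* a finite set $Y\subset\mathbb R^m$ if $y+\xi(y)$ is regular for $\sigma$ for all $y\in Y$. By (T1), almost every $\xi$ has this property.

**Definition 2.** A proxy $J$ is *$\mathcal V$-dithered on $Y$* if there are random elements $\xi_1,\xi_2,\ldots$ of $\mathcal V$, almost surely regular for $Y$ and with $\|\xi_k\|\le1/k$, such that
$$J(y)=\lim_{k\to\infty}\mathbb E\,D\sigma\big(y+\xi_k(y)\big)\qquad\text{for all }y\in Y.$$

For a single point, this says $J(y)\in\partial^{\mathsf C}\sigma(y)$. Describing that set by local averages is a known idea (Ermoliev et al., 1995; Schuricht, 2026). Definition 2 requires the same perturbations to serve all points of $Y$.

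**Theorem 1.** *Let $\sigma$ be tame, $J$ a proxy, and $\mathcal V\in\{\mathcal T,\mathcal A\}$. The following are equivalent.*

1. *$J$ is always correct for $\mathcal V$-networks.*
2. *AD with $J$ is correct for all one-unit $\mathcal V$-networks with a linear loss and features $f_p(\theta)=x_p+\theta x'_p$, where $\theta\in\mathbb R$.*
3. *$J$ is $\mathcal V$-dithered on every finite set.*

The implication $3\Rightarrow1$ follows from a finer statement, which allows different activations in different units.

**Theorem 2.** *Consider a $\mathcal V$-network of size at most $B$. If the proxy of each unit is $\mathcal V$-dithered on every set of at most $B$ points, then AD is correct.*

The proof perturbs successive units on separated scales, following Lee et al. (2023) and Park et al. (2024). Taking $\xi_k$ uniform on a small ball gives the following.

**Corollary 3.** *For every tame $\sigma$, the average of $D\sigma$ over the ball of radius $r$ around $y$ converges as $r\to0$. The limit is an always-correct proxy for both classes of networks.*

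The implication $2\Rightarrow3$ needs a different idea. Along a direction in parameter space, a site contributes $a^\top J(y)u$, where $u$ is a forward tangent and $a$ is a backward adjoint. Each site thus tests $J(y)$ against a rank-one matrix, whereas the Clarke Jacobian is determined by tests of all ranks. One can add sites with different tangents, but perturbing the parameters then pulls these sites apart. They acquire different true Jacobians, which enlarges the Clarke subdifferential and can hide the error.

We express a test of arbitrary rank as a divergence, as Imbert (2002) did for the support function of the Clarke Jacobian. We then spread the tangents of the sites over a long range of scales, so that pulling them further apart has almost no effect. Tameness allows this construction to be carried out with finitely many sites.

### 3.2 The minibatch size needed to expose a proxy

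In this subsection $\mathcal V=\mathcal T$ unless stated otherwise. The *critical size* of $\sigma$ is the least $B$ such that every proxy correct at size $B$ is always correct. It is $\infty$ if there is no such $B$. Two simple lemmas give the baseline.

**Lemma 4.** *A proxy for a tame $\sigma$ is correct at size one if and only if, for all $y,a,u$,*
$$a^\top J(y)u\le\max\{a^\top Hu:H\in\partial^{\mathsf C}\sigma(y)\}.$$

The matrices satisfying these inequalities form the *plenary hull* of $\partial^{\mathsf C}\sigma(y)$ (Sweetser, 1977). So size one forces $J(y)$ into the plenary hull, and all sizes together force it into the Clarke Jacobian itself.

**Lemma 5.** *Let $\rho:\mathbb R\to\mathbb R$ be piecewise-analytic, with one-sided derivatives $D^\pm\rho$. A proxy is correct at size two if and only if $J=\lambda D^-\rho+(1-\lambda)D^+\rho$ for a constant $\lambda\in[0,1]$. It is then always correct.*

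Hence the sufficient condition in Theorem 4 of Park et al. (2024) is necessary, and scalar activations show nothing new after size two. This changes with several inputs.

**Theorem 6.** *Let $\sigma(y)=\max_{i\in[m]}y_i$ with $m\ge3$. The following are equivalent.*

1. *$J$ is always correct.*
2. *$J$ is correct at size $2^{m-2}$.*
3. *There is a random ranking of $[m]$, with law independent of $y$, such that $J(y)_i$ is the probability that $i$ is the highest-ranked element of $\operatorname{argmax}y$.*

*Moreover, some proxy is correct at size $2^{m-2}-1$ but not at size $2^{m-2}$.*

For example, a tie-breaking rule for nine inputs can be correct for all networks up to size 127 and fail at size 128. The proof realizes the inequalities of Block and Marschak (1960) as minibatch losses and applies the theorem of Falmagne (1978) on random choice. Item 3 is analogous to Weber's (1988) characterization of random-order values of games.

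For our last result, we use Peano's classical example of unequal mixed partial derivatives,
$$\psi(y)=\frac{y_1y_2(y_1^2-y_2^2)}{y_1^2+y_2^2},\qquad\psi(0)=0.$$
Its gradient is Lipschitz, semialgebraic, and analytic away from the origin. Let $R$ be the rotation by $\pi/2$.

**Theorem 7.** *Let $\sigma=\nabla\psi$, let $J=D\sigma$ away from $0$, and let $\mathcal V\in\{\mathcal T,\mathcal A\}$.*

1. *$J$ is always correct if and only if $J(0)\in\partial^{\mathsf C}\sigma(0)$. In particular, $J(0)$ must be symmetric.*
2. *For every $B$ there is an $\varepsilon_B>0$ such that $J$ is correct at size $B$ whenever $\|J(0)\|\le\varepsilon_B$.*
3. *If $\mathcal V=\mathcal T$ and $J(0)=\varepsilon R$ with $\varepsilon>0$, then $J$ fails at every size $B>C/\varepsilon$, where $C$ is an absolute constant.*

*Consequently, the critical size of $\sigma$ is infinite.*

The number $\varepsilon_B$ does not depend on the depth, width, weights, data, or loss. Item 2 does not follow from Theorem 2, since a proxy with non-symmetric $J(0)$ is not dithered even on $\{0\}$. It rests on a rigidity property: a bounded number of translates of $D\sigma$ cannot nearly cancel, even in a one-sided sense, however they are placed.

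## 4 Examples

**Maxout and sorting.** Choosing the first maximizer, splitting equally among maximizers, and convex combinations of the two are among the rules compared by Boustany (2024). All come from random rankings, so they are always correct for maxout. Stable ascending sorting is always correct as well, since it is dithered by small positive multiples of $(1,\dots,m)$. These statements need one bias per input of the unit. An ordinary maxpool, whose whole window shares one bias, is outside our setting.

**Trainable weights and two kinks.** Consider HardTanh, HardSigmoid, or ReLU6 with proxy $0$ at both kinks. By Lemma 5, this proxy fails for $\mathcal T$-networks. However, it is $\mathcal A$-dithered by small positive multiples of $\xi(y)=y-c$, where $c$ lies between the kinks. So the correctness that Park et al. (2024) observed in their fully-connected experiments holds at every parameter value.

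**Trainable weights and maxout.** Suppose $J(y)$ is a distribution on $\operatorname{argmax}y$ that depends only on that set. For $m=3$, every such rule is always correct for $\mathcal A$-networks. Each rule is a mixture of deterministic choices $c(S)\in S$, so it suffices to dither those. Use small positive multiples of
$$\xi_i(y)=\eta\,\mathbf 1\big[c([3])=i\big]+\sum_{j\ne i}\mathbf 1\big[c(\{i,j\})=i\big]\,(y_i-y_{6-i-j}),$$
where $\eta>0$ is smaller than every nonzero coordinate gap on $Y$.

For $m\ge4$, this is no longer true. Take a rule that chooses $1$ from $\{1,2,3\}$ and from $\{1,2,4\}$, but $2$ from $\{1,2\}$. Dithering it would require an affine function $\xi_1-\xi_2$ that is positive at the indicator vectors of the first two sets and negative at their midpoint. By Theorem 1, the rule fails on some $\mathcal A$-network.

## 5 Conclusion

For networks with biases and tame activations, the always-correct proxies are exactly the dithered Jacobians. Every other proxy is exposed by some minibatch, but that minibatch may have to be exponentially large for maxout, and arbitrarily large in general.

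Two limitations remain. The counterexamples in Theorem 1 use a scalar gate $\theta$, so narrower classes, such as plain fully-connected networks, may admit more proxies. Also, $\varepsilon_B$ comes from a compactness argument. Theorem 7 shows that its best value is positive and $O(1/B)$, but we do not know its order.

## A Technical lemmas for main proofs

**Lemma 8.** *$J$ is $\mathcal V$-dithered on $Y$ if and only if, for all $r>0$ and all matrices $(M_y)_{y\in Y}$,*
$$\sum_y\langle M_y,J(y)\rangle\le\sup\Big\{\sum_y\big\langle M_y,D\sigma(y+\xi(y))\big\rangle:\ \xi\in\mathcal V\text{ regular for }Y,\ \|\xi\|\le r\Big\}.$$

*Proof.* Necessity follows by taking expectations and limits. Conversely, take $r=1/k$. By separation, $(J(y))_y$ lies in the closed convex hull of the tuples $(D\sigma(y+\xi(y)))_y$. A finite convex combination within $1/k$ of it defines $\xi_k$. ∎

The next property covers dithered proxies as well as those of Lemma 4 and Theorem 7.

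**Definition 3.** The pair $(\sigma,J)$ is *$B$-robust* if the following holds. Let $\eta>0$, and take at most $B$ triples $(y_p,u_p,a_p)\in\mathbb R^m\times\mathbb R^m\times\mathbb R^n$. Then there is a $\delta>0$ such that, for all points $y'_p$ satisfying
$$\|y'_p-y_p\|\le\delta,\qquad y'_p\ne y'_{p'}\ \text{ whenever }u_p\ne u_{p'},\tag{1}$$
some $\xi\in\mathcal V$ with $\|\xi\|\le\eta$ is regular for $\{y'_p\}_p$ and satisfies
$$\sum_pa_p^\top D\sigma\big(y'_p+\xi(y'_p)\big)u_p\ \ge\ \sum_pa_p^\top J(y_p)u_p-\eta.\tag{2}$$

**Lemma 9.** *If every unit of a $\mathcal V$-network of size at most $B$ is $B$-robust, then AD is correct.*

*Proof.* Fix $w$ and a direction $v$. Let $H_l=(H_{l,p})_p$ be tuples of matrices. Define $Q(H_1,\dots,H_L)$ as the result of the chain rule in direction $v$, with all smooth maps differentiated at their values under $w$, and with $H_{l,p}$ in place of $D\sigma_l(y_{l,p})$. Put $\mathbf J_l=(J_l(y_{l,p}(w)))_p$, so that $Q(\mathbf J_1,\dots,\mathbf J_L)=\langle D^{\mathsf{AD}}\Psi(w),v\rangle$.

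We show by induction on $l$ that there is a sequence $w^k\to w$ with three properties:

- all pre-activations of units $1,\dots,l$ are regular at every $w^k$;
- their Jacobians converge to tuples $H_1,\dots,H_l$;
- $Q(H_1,\dots,H_l,\mathbf J_{l+1},\dots,\mathbf J_L)\ge Q(\mathbf J_1,\dots,\mathbf J_L)$.

For $l=0$, take $w^k=w$. Assume the claim for $l-1$. A path in the computation graph meets unit $l$ at most once, so
$$Q(H_1,\dots,H_{l-1},X,\mathbf J_{l+1},\dots,\mathbf J_L)=\text{const}+\sum_pa_p^\top X_pu_p$$
for some vectors $a_p$, where $u_p=\lim_kDy_{l,p}(w^k)v$. Here $y_{l,p}$ is $C^1$ near $w^k$ by the induction hypothesis.

Suppose $u_p\ne u_{p'}$. For large $k$, the derivative of $y_{l,p}-y_{l,p'}$ along $v$ at $w^k$ is nonzero. These two pre-activations therefore differ at $w^k+tv$ for all small $t>0$. Replace $w^k$ by $w^k+t_kv$, with $t_k>0$ small enough to preserve the induction hypothesis. The points $y'_p=y_{l,p}(w^k)$ then satisfy the second condition in (1), and they converge to $y_{l,p}(w)$.

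For each $j$, apply robustness with $\eta=1/j$ at a sufficiently late term $w^{k_j}$, where $k_j$ increases, and move unit $l$ by the resulting $\xi$. The new sequence converges to $w$, and earlier units are unaffected. The Jacobians of unit $l$ are bounded, so along a subsequence they converge to some $H_l$. By (2), replacing $\mathbf J_l$ by $H_l$ does not decrease $Q$. This completes the induction.

For $l=L$, the function $\Psi$ is $C^1$ near each $w^k$. Its gradients converge to some $g\in\partial^{\mathsf C}\Psi(w)$ with $\langle g,v\rangle\ge\langle D^{\mathsf{AD}}\Psi(w),v\rangle$. Since $v$ is arbitrary and $\partial^{\mathsf C}\Psi(w)$ is compact and convex, the lemma follows. ∎

## B Proofs of results in Section 3.1

### B.1 Proof of Theorem 2

We verify robustness. Given the triples and $\eta$, apply Lemma 8 with $Y=\{y_p\}_p$, $M_y=\sum_{p:y_p=y}a_pu_p^\top$, and $r=\eta$. This gives a regular $\xi$ for which (2) holds at $y'_p=y_p$ with $\eta/2$ in place of $\eta$. The regular set is open and $D\sigma$ is continuous on it, so the same $\xi$ works for all nearby $y'_p$. Lemma 9 applies. ∎

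### B.2 Proof of Theorem 1

Theorem 2 gives $3\Rightarrow1$, and $1\Rightarrow2$ is immediate. Suppose that $J$ is not dithered on a finite set $Y$. We construct a network violating item 2.

**Step 1: a divergence.** By Lemma 8, there are matrices $M_y$, a radius $r>0$, and numbers $\beta<\alpha$ such that
$$\sum_y\langle M_y,J(y)\rangle=\alpha,\qquad\sum_y\big\langle M_y,D\sigma(y+\xi(y))\big\rangle\le\beta$$
for all regular $\xi$ with $\|\xi\|\le r$.

Identify $\mathcal V$ with $\mathbb R^d$ so that its first $m$ basis vectors are the constant maps $e_1,\dots,e_m$. Let $E_y\in\mathbb R^{m\times d}$ be the matrix of $\xi\mapsto\xi(y)$. Its first $m$ columns form the identity. Define
$$F(\xi)=\sum_yM_y^\top\sigma(y+E_y\xi)\in\mathbb R^m,\qquad\Lambda^J=\sum_yM_y^\top J(y)E_y.$$
Let $\Lambda(\xi)=DF(\xi)$ if $\xi$ is regular for $Y$, and $\Lambda(\xi)=0$ otherwise. On the ball $\|\xi\|\le r$, the map $\Lambda$ is bounded and definable. Writing $\operatorname{tr}_mN=\sum_{j\le m}N_{jj}$, we have
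$$\operatorname{tr}_m\Lambda^J=\alpha,\qquad\operatorname{tr}_m\Lambda\le\beta\ \text{ almost everywhere on this ball}.\tag{3}$$

**Step 2: a nearly scale-invariant kernel.** Let $\varphi_0$ be a smooth probability density supported in the open unit ball of $\mathbb R^d$. For $\tau>0$, put
$$\varphi(u)=\frac1\tau\int_0^\tau e^{td}\varphi_0(e^tu)\,\mathrm dt.$$
This is again a smooth probability density supported in the open unit ball. The integrand $\varphi_t$ satisfies $\partial_t\varphi_t=\operatorname{div}(u\varphi_t)$. Hence
$$\operatorname{div}(u\varphi)=\frac{\varphi_\tau-\varphi_0}{\tau},\qquad\|\operatorname{div}(u\varphi)\|_{L^1}\le\frac2\tau.\tag{4}$$

Let $g=-(\partial_1\varphi,\dots,\partial_m\varphi)$. For every Lipschitz map $\Phi$ from the unit ball to $\mathbb R^m$,
$$\int g(u)^\top D\Phi(u)\,u\,\mathrm du=\int\big(\varphi-\operatorname{div}(u\varphi)\big)\operatorname{tr}_mD\Phi\,\mathrm du.\tag{5}$$
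To see this, integrate by parts. The left side becomes $\sum_j\int\Phi_j\operatorname{div}(u\,\partial_j\varphi)$, and the right side becomes $\sum_j\int\Phi_j\,\big(\partial_j\operatorname{div}(u\varphi)-\partial_j\varphi\big)$. They agree because $\partial_j\operatorname{div}(u\varphi)=\partial_j\varphi+\operatorname{div}(u\,\partial_j\varphi)$.

**Step 3: the network.** For $0<h\le1$, let $U_h=h\mathbb Z^d\cap[-1,1]^d$. Use one site for each $(y,u)\in Y\times U_h$, with feature $y+\theta E_yu$, and take the linear loss
$$\ell=h^d\sum_{y,u}g(u)^\top M_y^\top z_{y,u}.$$
Encode the unit's own parameters by $\xi(x)=Px+b$, where $P=0$ under Condition $\mathcal T$ and $P=A-I$ under Condition $\mathcal A$. Let $\Gamma_\xi$ be the linear operator $u\mapsto(I+P)\circ u$ on $\mathcal V$. It tends to the identity as $\xi\to0$.

The pre-activation at site $(y,u)$ is $y+E_y(\xi+\theta\Gamma_\xi u)$, so
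$$\Psi(\xi,\theta)=h^d\sum_{u\in U_h}g(u)^\top F(\xi+\theta\Gamma_\xi u).$$
The $\theta$-component of the AD output at $(0,0)$ is
$$h^d\sum_{u\in U_h}g(u)^\top\Lambda^Ju\ \xrightarrow[h\to0]{}\ \int g(u)^\top\Lambda^Ju\,\mathrm du=\alpha.\tag{6}$$
The last equality uses (3) and (5) with $\Phi(u)=\Lambda^Ju$.

**Step 4: the true derivatives.** Restrict $(\xi,\theta)$ to a ball around the origin on which $\Gamma_\xi$ is invertible and $\|\xi+\theta\Gamma_\xi u\|\le r$ for all $u\in[-1,1]^d$. The bias translates all sites, so by (T1) all sites are regular for almost every $(\xi,\theta)$. At such a point,
$$\partial_\theta\Psi(\xi,\theta)=h^d\sum_{u\in U_h}k(u),\qquad k(u)=g(u)^\top\Lambda(\xi+\theta\Gamma_\xi u)\,\Gamma_\xi u.$$

By (T2), the entries of $\Lambda(\xi+\theta\Gamma_\xi u)\Gamma_\xi u$ have bounded variation on each axis-parallel segment of the cube, uniformly in the segment and in $(\xi,\theta)$. The same holds for $k$, because $g$ is smooth and compactly supported. In one variable, a Riemann sum of mesh $h$ differs from the integral by at most $h$ times the total variation. Replacing sums by integrals one coordinate at a time gives
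$$\Big|\partial_\theta\Psi(\xi,\theta)-\int k(u)\,\mathrm du\Big|\le C_\tau h,$$
where $C_\tau$ is independent of $h$, $\xi$, and $\theta$.

For $\theta\ne0$, apply (5) to $\Phi(u)=F(\xi+\theta\Gamma_\xi u)/\theta$. Almost everywhere, $D\Phi(u)=\Lambda(\xi+\theta\Gamma_\xi u)\Gamma_\xi$. By (3), there is a constant $C$, independent of $\tau$, such that almost everywhere
$$|\operatorname{tr}_mD\Phi|\le C,\qquad\operatorname{tr}_mD\Phi\le\beta+C\|\Gamma_\xi-I\|.$$
Together with (4), this gives, for almost every $(\xi,\theta)$ in the ball,
$$\partial_\theta\Psi(\xi,\theta)\le\beta+C\|\Gamma_\xi-I\|+2C/\tau+C_\tau h.$$

Thus every element of $\partial^{\mathsf C}\Psi(0,0)$ has $\theta$-component at most $\beta+2C/\tau+C_\tau h$. Choose $\tau$ large and then $h$ small. This bound is then below $(\alpha+\beta)/2$, while the AD output (6) is above it. ∎

### B.3 Proof of Corollary 3

By the divergence theorem, the average equals
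$$m\,\mathbb E\Big[\frac{\sigma(y+rs)-\sigma(y)}r\,s^\top\Big],$$
where $s$ is uniform on the unit sphere. For each $s$, the quotient is bounded and definable in $r$, so it converges as $r\to0$ by (T2). Dominated convergence gives the limit. It is dithered by translations on every finite set, so Theorem 2 applies. ∎

## C Proofs of results in Section 3.2

### C.1 Proofs of Lemmas 4 and 5

For necessity in Lemma 4, apply correctness to $\Psi(b)=a^\top\sigma(y+b)$ at $b=0$ and pair with $u$. Conversely, the stated inequality gives a $q$ with $\|q\|\le\eta$ such that $y+q$ is regular and $a^\top D\sigma(y+q)u\ge a^\top J(y)u-\eta/2$. By continuity, $(\sigma,J)$ is $1$-robust, and Lemma 9 applies.

For Lemma 5, correctness at size one forces $J=D\rho$ off the kinks. At a kink $t$, it forces $J(t)=D^+\rho(t)+\lambda_t\Delta_t$, where $\Delta_t=D^-\rho(t)-D^+\rho(t)$ and $\lambda_t\in[0,1]$. For two kinks $s$ and $t$, the function
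$$\Psi(b)=\rho(s+b)/\Delta_s-\rho(t+b)/\Delta_t$$
is $C^1$ near $0$, and $D^{\mathsf{AD}}\Psi(0)-\Psi'(0)=\lambda_s-\lambda_t$. Hence all $\lambda_t$ agree. Conversely, such a proxy is dithered by a small translation that is negative with probability $\lambda$ and positive otherwise. ∎

### C.2 Proof of Theorem 6

A *choice rule* $\pi$ assigns a distribution $\pi(\cdot\mid S)$ on $S$ to each nonempty $S\subset[m]$. It defines the proxy $J(y)=\pi(\cdot\mid\operatorname{argmax}y)$. For $i\in S$, the Block–Marschak sum is
$$K_\pi(i,S)=\sum_{T\supset S}(-1)^{|T\setminus S|}\pi(i\mid T).$$
Möbius inversion gives $\pi(i\mid S)=\sum_{T\supset S}K_\pi(i,T)$. We use the following result.

**Falmagne's theorem** (Falmagne, 1978; Fiorini, 2004). *A choice rule comes from a random ranking if and only if $K_\pi(i,S)\ge0$ for all $i\in S\subset[m]$.*

For a single ranking, let $D_i$ be the set of elements ranked no higher than $i$. Then $\pi(i\mid T)=\mathbf 1[T\subset D_i]$ for $T\ni i$, and therefore
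$$K_\pi(i,S)=\mathbf 1[S=D_i].\tag{7}$$

**$3\Rightarrow1\Rightarrow2$.** Given a finite set $Y$, translate by a small vector whose coordinates are strictly ordered by the random ranking. This dithers $J$ on $Y$, so Theorem 2 gives item 1. Item 2 follows.

**$2\Rightarrow3$.** By Lemma 4, $J(y)$ is a distribution on $\operatorname{argmax}y$. If $y$ and $y'$ have the same maximizers, then $\sigma(y+b)-\sigma(y'+b)$ is constant near $b=0$. Correctness at size two gives $J(y)=J(y')$. So $J$ comes from a choice rule $\pi$.

Let $i\in S$ with $|S|\ge2$, and let $\mathbf 1_T$ be the indicator vector of $T$. The network
$$\Psi(b)=\sum_{T\supset S}(-1)^{|T\setminus S|}\,\sigma(\mathbf 1_T+b)$$
has size $2^{m-|S|}\le2^{m-2}$. For small $b$ with distinct coordinates, (7) gives $\partial_i\Psi(b)\in\{0,1\}$. The $i$-th component of the AD output at $0$ is $K_\pi(i,S)$, which must therefore be nonnegative.

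For singletons, the standard flow identity (Fiorini, 2004) reads
$$\sum_{j\ne i}K_\pi(j,\{i,j\})=\sum_{T\ni i}(-1)^{|T|}\big(1-\pi(i\mid T)\big)=K_\pi(i,\{i\}).$$
So all the sums are nonnegative, and Falmagne's theorem applies.

**Sharpness.** Let $\pi^0$ come from the uniform distribution on the rankings that do not end with $1$ second-last and $2$ last. By (7), $K_{\pi^0}(1,\{1,2\})=0$.

Every other pair $(i,S)$ satisfies $D_i=S$ for some allowed ranking. If $|S|\ge3$, order $S\setminus\{i\}$ so as to avoid the forbidden ending. If $|S|=2$, the ending is determined and is allowed. If $|S|=1$, there are $m-1\ge2$ choices for the second-last element. Thus all other sums of $\pi^0$ are at least $1/m!$.

Let $\pi^1$ come from one forbidden ranking, and put
$$\varepsilon=\frac1{2\,m!},\qquad\pi=(1+\varepsilon)\pi^0-\varepsilon\pi^1.$$
Then $K_\pi(1,\{1,2\})=-\varepsilon$, and all other sums are at least $\varepsilon$.

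Fix any $T\supset\{1,2\}$. Define $\pi^T$ from $\pi$ by adding $(-1)^{|T|}\varepsilon$ to $\pi(1\mid T)$ and subtracting the same amount from $\pi(2\mid T)$. This raises the negative sum to zero and changes every other sum by at most $\varepsilon$. By Möbius inversion $\pi^T$ is nonnegative, so it is a choice rule. By Falmagne's theorem it comes from a random ranking.

The rule $\pi^T$ agrees with $\pi$ except on $T$. Since there are at least two choices of $T$, $\pi$ is also a choice rule. If $|Y|<2^{m-2}$, some $T\supset\{1,2\}$ is not the set of maximizers of any $y\in Y$. The proxies of $\pi$ and $\pi^T$ then agree on $Y$, so the proxy of $\pi$ is dithered on $Y$. By Theorem 2, it is correct at size $2^{m-2}-1$. It fails at size $2^{m-2}$, because $K_\pi(1,\{1,2\})<0$. ∎

### C.3 Proof of Theorem 7

Write $H=D\sigma=D^2\psi$ on $\mathbb R^2\setminus\{0\}$. This matrix function is symmetric, analytic, bounded, and homogeneous of degree zero. For distinct points $x_1,\dots,x_s\in\mathbb R^2$ and symmetric matrices $M_1,\dots,M_s$, put
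$$G(q)=\sum_i\langle M_i,H(x_i+q)\rangle,\qquad q\notin\{-x_1,\dots,-x_s\}.$$

**Lemma 10.** *If $G\le0$ on its domain, then all $M_i$ vanish.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, so that $\psi(z)=\frac14\operatorname{Im}(z^3/\bar z)$. For symmetric $M$, let $\mu=M_{11}-M_{22}+2\mathrm iM_{12}$. Then
$$\langle M,D^2\rangle=\mu\,\partial_z^2+2(\operatorname{tr}M)\,\partial_z\partial_{\bar z}+\bar\mu\,\partial_{\bar z}^2.$$
With $\omega(z)=z/\bar z$, this gives
$$\langle M,H(z)\rangle=\tfrac14\operatorname{Im}\big(6\mu\,\omega-6(\operatorname{tr}M)\,\omega^2+2\bar\mu\,\omega^3\big).\tag{8}$$
This function of the direction of $z$ is constant only if $M=0$.

On a circle $|q|=r>|x|$, we have
$$\omega(x+q)=\frac{q(q+x)}{r^2+\bar xq}.$$
The right side is holomorphic on the closed disc and vanishes at its center. So each positive power of it has mean zero on the circle. By (8), $G$ has mean zero on every circle $|q|=r>\max_i|x_i|$.

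Since $G\le0$, it vanishes outside a disc. Its domain is connected and it is analytic, so it vanishes identically. Now let $q=-x_i+te$ with $\|e\|=1$ and $t\downarrow0$. The terms other than the $i$-th have limits independent of $e$. Hence $\langle M_i,H(e)\rangle$ is constant, and $M_i=0$. ∎

We need a version that is uniform even when the points collide.

**Lemma 11.** *For every $B$ there is a $\kappa_B>0$ such that, for all $s\le B$, all distinct $x_i$, and all symmetric $M_i$, some $q$ satisfies $G(q)\ge\kappa_B\sum_i\|M_i\|$.*

*Proof.* Suppose not. Normalize counterexamples so that $\sum_i\|M_i\|=1$, and pass to a subsequence on which $s$ is fixed and the matrices converge. Since $H$ is bounded, we may replace the matrices by their limits. We obtain fixed $M_i$, not all zero, and configurations $(x_i^k)_i$ whose functions $G_k$ satisfy $\limsup_k\sup G_k\le0$.

For $s=1$ this contradicts Lemma 10. For $s\ge2$ it contradicts the following claim, which we prove by strong induction on $s$.

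*Claim.* Let $d_k$ be the diameter of the $k$-th configuration. If, for every $c>0$,
$$\limsup_k\ \sup\{G_k(q):\|x_1^k+q\|\le c\,d_k\}\le0,\tag{9}$$
then all $M_i$ vanish.

By translation and homogeneity, assume $x_1^k=0$ and $d_k=1$. Pass to a subsequence on which every $x_i^k$ converges. Group the indices into clusters $I$ according to their limits $x_I$. There are at least two clusters.

Put $M_I=\sum_{i\in I}M_i$. Taking pointwise limits in (9) gives $\sum_I\langle M_I,H(x_I+q)\rangle\le0$. By Lemma 10, every $M_I$ vanishes. This settles the singleton clusters.

Consider a larger cluster $I$, with diameters $d'_k\to0$, and fix $i\in I$. On the discs $\|x_i^k+q\|\le c\,d'_k$, the contribution of any other cluster $I'$ tends uniformly to $\langle M_{I'},H(x_{I'}-x_I)\rangle=0$. So the terms of $I$ alone satisfy (9), with base point $x_i^k$ and diameter $d'_k$. Since $|I|<s$, their matrices vanish by induction. ∎

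**Item 1.** On a finite set, Definition 2 holds automatically at the nonzero points, and at the origin it says $J(0)\in\partial^{\mathsf C}\sigma(0)$. Now apply Theorem 1. The set $\partial^{\mathsf C}\sigma(0)$ consists of symmetric matrices because $H$ is symmetric.

**Item 2.** Let $\varepsilon_B=\kappa_B/\sqrt2$ and $\|J(0)\|\le\varepsilon_B$. We verify $B$-robustness using translations only, so that Lemma 9 applies to both classes of networks.

Fix the triples $(y_p,u_p,a_p)$ and $\eta$. By continuity, there is an $r\in(0,\eta]$ with the following property. Whenever $\|q\|\le r$ and $\delta\le r/2$, the sites with $y_p\ne0$ remain regular, and their total contributions to the two sums in (2) differ by at most $\eta/2$.

Now take points $y'_p$ satisfying (1), and consider the sites with $y_p=0$. If there are none, take $q=0$. Otherwise, group them by the value of $y'_p$, obtaining distinct points $x_1,\dots,x_s$ of norm at most $\delta$. By (1), the sites at $x_i$ share one tangent $\bar u_i$. Let $\bar a_i$ be the sum of their adjoints, and let $M_i$ be the symmetric part of $\bar a_i\bar u_i^\top$. Then
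$$\|M_i\|^2=\tfrac12\big(\|\bar a_i\|^2\|\bar u_i\|^2+(\bar a_i^\top\bar u_i)^2\big).$$
Lemma 11 gives a $q$ such that
$$\sum_i\bar a_i^\top H(x_i+q)\bar u_i=G(q)\ \ge\ \varepsilon_B\sum_i\|\bar a_i\|\|\bar u_i\|\ \ge\ \sum_i\bar a_i^\top J(0)\bar u_i.$$

If $\|q\|\le r$, this proves (2). Otherwise, replace $q$ by $q'=rq/\|q\|$. All $x_i+q'$ are nonzero. By homogeneity, both $H(x_i+q)$ and $H(x_i+q')$ are within $O(\delta/r)$ of $H(q)$. The replacement therefore costs at most $O(\delta/r)\sum_p\|a_p\|\|u_p\|$, which is below $\eta/2$ for small $\delta$.

**Item 3.** Let $u(t)=(\cos t,\sin t)$ and $u_p=u(2\pi p/B)$. Consider the one-unit network
$$\Psi(b,\theta)=\frac{2\pi}B\sum_{p=1}^B(Ru_p)^\top\sigma(b+\theta u_p).$$
The $\theta$-component of the AD output at $(0,0)$ is $2\pi\varepsilon$.

Suppose $\theta\ne0$ and $\|b\|\ne|\theta|$. A gradient field has zero circulation, so
$$\int_0^{2\pi}(Ru(t))^\top\sigma(b+\theta u(t))\,\mathrm dt=0.$$
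Differentiating in $\theta$ shows that $t\mapsto(Ru(t))^\top H(b+\theta u(t))u(t)$ has integral zero. By (T2), its total variation is at most an absolute constant $C$. The derivative $\partial_\theta\Psi(b,\theta)$ is a Riemann sum of this function, so $|\partial_\theta\Psi|\le2\pi C/B$ almost everywhere. Hence AD is incorrect when $B>C/\varepsilon$.

Finally, for any $B$, a sufficiently small $\varepsilon>0$ makes the proxy with $J(0)=\varepsilon R$ correct at size $B$ by item 2, but not always correct by item 1. The critical size is therefore infinite. ∎
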